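# On the Redundancy of Simulating Finite-State Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** All two-state protocols, and almost all Markovian protocols of any fixed order, can be simulated over a noisy channel at its Shannon capacity $C$. This paper asks how many channel uses beyond $n/C$ are needed for such a protocol of length $n$. We consider the binary symmetric channel, a fixed error probability, and coding schemes whose length and order of speakers are predetermined. Without interaction, this redundancy is $O(\sqrt n)$. It is shown that for uniformly random Markovian protocols of any fixed positive order it is $\Theta(\sqrt{n\log n})$, and that noiseless feedback reduces it to $O(\sqrt n)$. For worst-case two-state protocols without feedback, it lies between $\Omega(\sqrt{n\log n})$ and $O(\sqrt{n\log n\log\log n})$. The converse uses the recent progress on Talagrand's convolution conjecture.

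## I. Introduction

In one-way communication, the Shannon capacity $C$ gives only the leading term of the cost. Conveying $n$ bits with a fixed error probability takes $n/C+O(\sqrt n)$ channel uses, and the coefficient of $\sqrt n$ is governed by the *dispersion* of the channel [4]. We call the number of channel uses in excess of $n/C$ the *redundancy*.

In interactive communication, the bits to be conveyed are not available in advance. As a simple example, suppose that Alice and Bob speak in turns, and that each reply is a privately chosen function of the last bit heard: repeat it, negate it, say zero, or say one. Ben-Yishai, Shayevitz and Kim [3] showed that such a conversation can nevertheless be simulated at the Shannon capacity. Ben-Yishai, Kim, Oshman and Shayevitz [1] extended this to all two-state protocols, and to almost all members of rich families with more states. As far as the rate is concerned, these conversations are no harder than a pair of messages.

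In this work we ask whether this remains true of the redundancy. Over the binary symmetric channel, it does not. For the example above with uniformly random replies, and likewise for any longer fixed memory, the optimal redundancy is $\Theta(\sqrt{n\log n})$ at every fixed error probability. The dispersion of the problem is therefore infinite. With noiseless feedback, redundancy $O(\sqrt n)$ is again achievable. For worst-case two-state protocols without feedback, we determine the redundancy up to a factor of order $\sqrt{\log\log n}$.

The order $\sqrt{n\log n}$ has a simple informal explanation. Cutting the conversation into $b$ blocks that can run in parallel requires about $b$ bits that are not part of the transcript. The blocks then need about $n/b$ round trips. In each round trip, the sender must either leave a safety margin against the noise or be told when to stop, and being told costs about $\log n$ bits. The total, $b+(n/b)\log n$, is smallest at $b=\sqrt{n\log n}$. Our main task is to prove that no scheme, however it is organized, does better.

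The paper proceeds as follows. Sections II and III define the problem and the protocols. Section IV presents the tools of the coding schemes, which are applied to two-state protocols in Section V and to random finite-state protocols in Section VI. Section VII proves the converse, and Section VIII concludes.

## II. The Redundancy Problem

We use the model of [1]. A protocol of even length $n$ generates a transcript $\tau\in\{0,1\}^n$, whose odd bits are spoken by Alice and whose even bits are spoken by Bob. The parties are connected by a binary symmetric channel (BSC) $W$ with a fixed crossover probability $0<\varepsilon<1/2$ and capacity $C=1-h(\varepsilon)$. We also write $W$ for the product channel. Logarithms are to base two.

A *coding scheme* of length $N$ assigns each of $N$ channel uses, or *slots*, to one of the parties in advance. The bit sent in a slot is a deterministic function of the sender's part of the protocol and of the outputs that the sender has received from the other party. The scheme *succeeds* if both parties output $\tau$. Its *redundancy* is
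$$N-n/C.$$
In a scheme *with feedback*, each party also sees the outputs of its own past transmissions. There is no feedback unless stated otherwise.

### A. Background

Schulman [5] proved that any noiseless protocol of $k$ bits can be simulated over the BSC by a deterministic scheme with $O(k)$ slots and error probability $2^{-\Omega(k)}$. Kol and Raz [6] and Haeupler [7] studied the best rate as $\varepsilon\to0$. In that limit, better rates were obtained with feedback by Gelles and Haeupler [8], and for protocols with long messages by Haeupler and Velingker [9], who used rateless codes. Second-order asymptotics for interactive data exchange over noiseless links were found by Tyagi, Viswanath and Watanabe [10].

The works closest to ours are [1]–[3], which concern the rate only. The scheme of [1] uses $\sqrt n$ block codes of length about $\sqrt n$. With the usual square-root back-off in each, its redundancy is about $n^{3/4}$, or $n^{2/3}$ after the block length is rebalanced, ignoring logarithms. We are not aware of an earlier converse for two-state protocols beyond the one-way bounds.

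Our schemes keep the vertical simulation and the state lookahead of [1]. They replace its block codes by stop-feedback codes [11] whose acknowledgments cross a noisy link, as in [12]. With feedback we use Horstein's scheme [13], [14]. One half of the converse is a bound on rounds, in the spirit of pointer chasing [15]. The other half rests on an inequality conjectured by Talagrand [16]. Following work of Eldan and Lee [17] on the Gaussian case, Chen [18] proved it up to an iterated logarithm, which Lu, Guo and Fang [19] removed. Chen's version suffices here.

## III. Finite-State Protocols

**Definition 1** ([1]). An $M$-state protocol has a state space $S$ of size $M$, an initial state $s_0$, and a state-advance function $\eta:S\times\{0,1\}\to S$, all known to both parties. Its transcript is generated by
$$\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta(s_{i-1},\tau_i).$$
The transmission function $\psi_i:S\to\{0,1\}$ is known only to Alice for odd $i$, and only to Bob for even $i$.

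We call $i$ a *level*, and $s\mapsto\eta(s,\psi_i(s))$ its *composite function*. The first two of the following conditions are from [1] and are used for achievability. The third is used for the converse.

**Definition 2.** The function $\eta$ is *coinciding* if, for some $k$, any two states can be driven to a common state by two binary words of length $k$. A set $\mathcal F$ of transmission functions is *useful* if its members realize all four pairs of values on any two distinct states. The function $\eta$ is *sensitive* if $\eta(s,0)\ne\eta(s,1)$ for all $s$.

**Example 1.** In a Markovian protocol of order $k\ge1$, the state consists of the last $k$ transcript bits. Its state-advance function is coinciding and sensitive, and the set of all transmission functions is useful. The conversation in the introduction is the case $k=1$, which has two states.

## IV. Basic Concepts of the Coding Schemes

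In this section the parties may use shared randomness. It is removed in the proofs of the theorems.

### A. Exchanges with a Lag

**Definition 3.** An *exchange of length $n'$ with lag $L$* is a noiseless protocol in which each party sends a stream of $n'$ bits. The $k$th bit of each stream depends only on the sender's input, the shared randomness, and the first $k-L$ bits of the other stream.

The lag allows both parties to keep transmitting while earlier bits are still being decoded. Inserting $L$ dummy bits in both streams makes everything sent before them available to both parties.

**Lemma 1.** *Consider exchanges of length $n'\le n$ with lag $L\le n^{2/3}$. The following hold uniformly over the inputs.*

1. *If $L/\sqrt n\to\infty$, the exchange can be simulated with error probability $o(1)$ in $2n'/C+O\big(L+(n/L)\log n\big)$ slots.*
2. *For every $\delta>0$ there is a $K$ such that, for $L=\lceil K\sqrt n\rceil$ and large $n$, the exchange can be simulated with feedback, with error probability at most $\delta$, in $2n'/C+O(L)$ slots.*

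The proof appears in the Appendix.

### B. Vertical Simulation with a Lag

A *chain* is a sequence of pairs of bits. In each pair Alice sends the first bit and Bob the second, and each bit can be computed by its sender from the earlier bits of the same chain. The length of a chain is its number of pairs.

**Lemma 2.** *Chains of length at most $m$ each, and of total length $\Sigma\ge4Lm$, can be arranged as an exchange of length at most $\Sigma+3L$ with lag $L$.*

*Proof.* Take a table with $2L$ rows and $\lceil\Sigma/(2L)\rceil\ge2m$ columns, and fill it with the chains row by row. When a chain is split between two rows, put its initial part at the start of the new row and its remainder at the end of the old row. This is McNaughton's wrap-around rule [20], and it leaves at least one full column between the two parts.

Each party sends its bits column by column, and Bob precedes his stream by $L$ dummy bits. The bits in row $r$ and column $c$ then have positions $2L(c-1)+r$ and $L+2L(c-1)+r$ in the two streams. Consecutive bits in a row are $L$ positions apart, and bits separated by a full column are more than $L$ positions apart. ∎

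In both schemes below, the protocol is divided into $8L$ blocks, each of $m=\lceil n/(16L)\rceil$ pairs of levels. This may require appending $O(L)$ levels, whose transmission functions are drawn using the shared randomness.

## V. Achieving Small Redundancy with Two States

**Theorem 1.** *For every two-state advance function there are coding schemes over the BSC with redundancy $O(\sqrt{n\log n\log\log n})$, whose error probability is $o(1)$ uniformly over all transmission functions.*

The lookahead of [1] exchanges the location of the last constant composite function in each block, at a cost of $O(\log n)$ bits per block. We locate it only approximately, and complete the lookahead using bits that replace transcript bits one for one.

*Proof.* Let $L=\lceil\sqrt{n\log n/\log\log n}\rceil$. If $\eta$ ignores the transcript bit, all states are known, and Lemmas 1 and 2 apply directly. Otherwise, as observed in [1], exactly two of the four transmission functions have a constant composite function. We call these *resets*. The other two keep or flip the state, and one bit suffices to *describe* which of them is used.

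Number the pairs of each block backwards, from $0$ to $m-1$. Let $d_A$ be the smallest number of a pair in which Alice has a reset, with $d_A=m$ if there is none. Define $d_B$ in the same way for Bob.

*Step 1: comparing $d_A$ and $d_B$.* We use the fact that $b=8L$ equality tests can be performed together with $O(b)$ bits [21]. Here is a short implementation. In stage $g=1,\dots,\lceil3\log n\rceil$, the parties compute a fresh random parity for every test not yet known to be unequal. By the Chernoff bound, except with probability $1/n$, their two vectors of parities differ in at most $b2^{2-g}+O(\log n)$ places. They find these places by exchanging syndromes of a Gilbert–Varshamov code, using $O(bg2^{-g}+\log^2n)$ bits. The total is $O(b)$ bits, and the error probability is $O(n^{-1}\log n)$.

A binary search with $O(\log\log n)$ such batches finds, in every block, the longest common prefix of the binary expansions of $d_A$ and $d_B$, padded to equal length. If $d_A=d_B$, both parties now know this number. Otherwise both know which is smaller, say $d_A$; the other case is symmetric. Let the first differing digit have weight $2^g$.

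- If the common prefix contains a one, let $e$ be this prefix followed by zeros, and let $f=2^g$.
- Otherwise Alice announces the number of binary digits of $d_A$. Either $d_A=0$, or they set $e=f=2^{\lfloor\log d_A\rfloor}$.

Thus in every block, either $\min(d_A,d_B)$ is known to both parties, in which case we set $f=0$, or both know integers $e,f$ with
$$1\le f\le e\le d_A<e+f\le d_B\le m. \tag{1}$$
This step uses $O(L\log\log n)$ bits, and is carried over the channel by Schulman's theorem. The remaining steps form one exchange with lag $L$.

*Step 2: state lookahead.* In every block satisfying (1), Bob describes his functions in pairs $e,\dots,e+f-1$, and Alice describes hers in pairs $0,\dots,f-1$. None of these functions is a reset. Each party sends the same total number $\sum f$ of bits, without interaction.

After $L$ dummy bits, Alice can compute the state at the end of pair $e$, starting from her reset. She sends this state, and each party sends the parity of its flips in pairs $0,\dots,e-1$. In a block with $f=0$, they exchange the two functions of pair $\min(d_A,d_B)$, if it exists, and the parities of the subsequent flips.

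These messages take $O(1)$ bits per block, and determine the final state of each block as a function of its initial state. After $L$ more dummy bits, all initial states are known.

*Step 3: vertical simulation.* A block with $f=0$ is simulated as a chain of length $m$. In a block satisfying (1), the chain begins with the first $m-e-f$ pairs of the transcript. Alice can then compute her $f$ transcript bits in pairs $e,\dots,e+f-1$. She sends these bits and her $e-f$ remaining descriptions, while Bob sends his $e$ descriptions for pairs $0,\dots,e-1$. Both parties can now reconstruct the whole block.

Each chain has length $m-f\ge m/2$, so Lemma 2 applies. Steps 2 and 3 can therefore be padded to a fixed length $8Lm+O(L)=n/2+O(L)$. By Lemma 1, the redundancy is
$$O\big(L\log\log n+(n/L)\log n\big)=O\big(\sqrt{n\log n\log\log n}\big).$$

*Step 4: removing the randomness.* We follow Newman [22]. There are $4^n$ choices of transmission functions. By Hoeffding's inequality and the union bound, some list of $2^{\lceil2\log n\rceil}$ random strings has average error $o(1)$ for every choice. Bob sends $O(\log^2n)$ zeros. Alice takes parities of groups of $O(\log n)$ outputs to obtain an index into the list, which is uniform up to $o(1)$ in total variation. She returns it by repetition in $O(\log^2n)$ slots. ∎

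## VI. Achieving Redundancy $O(\sqrt{n\log n})$ for Almost All Protocols

**Theorem 2.** *Fix a coinciding $\eta$ and a useful set $\mathcal F$, and draw the transmission functions independently and uniformly from $\mathcal F$. Over the BSC:*

1. *Average error probability $o(1)$ is achievable with redundancy $O(\sqrt{n\log n})$.*
2. *With feedback, every fixed average error probability $\delta>0$ is achievable with redundancy $O(\sqrt n)$.*

By Markov's inequality, the scheme in the first part has error probability $o(1)$ on all but a vanishing fraction of the protocols.

*Proof.* In every block, the parties reveal their transmission functions one at a time, going backwards from the end. They stop when the composition of the revealed levels is constant, or when the block is exhausted. This determines all initial states.

As in [1, proof of Theorem 2], two distinct states merge within $k$ levels with probability at least $|\mathcal F|^{-k}$, where $k$ is the constant of Definition 2. Hence more than $kt$ functions are revealed in a block with probability at most $M(1-|\mathcal F|^{-k})^t$. The blocks are independent, so by Chebyshev's inequality the lookahead can be truncated at $O(L)$ bits with failure probability $o(1)$. Schulman's theorem carries it over the channel in $O(L)$ slots.

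The blocks are now chains, and Lemma 2 arranges them as an exchange of length $n/2+O(L)$. Apply Lemma 1 with $L=\lceil\sqrt{n\log n}\rceil$ for the first part, and with $L=\lceil K\sqrt n\rceil$ and error $\delta/2$ for the second. Finally, fix the shared randomness at a value that does not increase the average error. ∎

## VII. Failure of All Schemes with Smaller Redundancy

**Theorem 3.** *For every $0<\varepsilon<1/2$ there is a $c>0$ with the following property. Let $\eta$ be sensitive, and draw the transmission functions independently and uniformly from all functions $S\to\{0,1\}$. Then every coding scheme over the BSC without feedback, with redundancy at most $c\sqrt{n\log n}$, has average success probability $o(1)$. The bound is uniform over $S$, $\eta$ and the scheme.*

Let $\Delta=c\sqrt{n\log n}$, so that $NC\le n+\Delta$. Divide the slots into
$$J=\lfloor n/(12000\Delta)\rfloor$$
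consecutive *windows*, each of at most $3n/(CJ)$ slots. Note that $J=o(\sqrt n)$. We shall show that in a constant fraction of the windows Bob must react to what he hears in the same window, and that each such reaction wastes $\Omega(\log n)$ bits.

Throughout, $n$ is large. A statement holds *on success* if the probability that the scheme succeeds and the statement fails is $o(1)$.

### A. Notation and Basic Inequalities

Let $X$ and $Y$ be Alice's and Bob's transmission functions. The transcript is uniform, and given either $X$ or $Y$ it is uniform on $2^{n/2}$ values. Given $\tau$, the *unused entries* $\psi_i(s)$, $s\ne s_{i-1}$, are independent uniform bits.

Let $Z=(\alpha,\beta)$ be the channel outputs, where $\alpha$ is received by Bob and $\beta$ by Alice. We write $P(\cdot|\cdot)$ for true conditional probabilities, evaluated at the realized values. Then
$$P(Z|X,Y)=A(\alpha|X,\beta)\,B(\beta|Y,\alpha),$$
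where $A$ and $B$ are the products of the transition probabilities over Alice's and Bob's slots. The same factorization holds for every prefix of $Z$, so $X$ and $Y$ are independent given any such prefix. Since there is no feedback, $A(\cdot|X,\beta)$ is the law of a fixed word plus BSC noise, and likewise for $B$.

Let $\alpha_j,\beta_j,A_j,B_j$ be the parts belonging to window $j$, and let $H_j$ be all outputs up to the end of that window. Define
$$v_j=\log\frac{P(\alpha_j|Y,H_{j-1})}{2^{-|\alpha_j|}},\qquad \varphi_j=\log\frac{B_j}{P(\beta_j|X,Y,H_{j-1})},$$
$$\rho_j=\log\frac{B_j}{P(\beta_j|Y,H_{j-1})},\qquad w=\log\frac{P(X,Y|\tau,Z)}{P(X,Y|\tau)}.$$
Three of these measure waste: $v_j$ is capacity that Alice leaves unused, $\varphi_j$ is what Bob tells her about the noise, and $w$ is what is revealed about the unused entries. The fourth, $\rho_j$, measures how strongly Bob reacts within the window.

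We use three elementary inequalities.

**(I1)** If $\mathbb E\,2^{-\xi}\le1$, then $\Pr(\xi<-t)\le2^{-t}$, and hence $\mathbb E\,\xi^-\le\log e$. For $J$ such variables, with probability $1-o(1)$, all are at least $-\log n$ and $\sum_j\xi_j^-\le\Delta$. This applies to $v_j$ and to $\varphi_j$.

We write $q\lesssim p$ if $q\le np$ except with probability $1/n$. This holds whenever $\mathbb E[q/p]\le1$. In particular, it holds if $p$ is the true conditional probability of an observation and $q$ is its probability under another conditional law.

**(I2)** If adapted events $\mathcal E_i$ have conditional probabilities $p_i$ given the past, then
$$\mathbb E\exp\sum_i\big(p_i/2-\mathbf 1_{\mathcal E_i}\big)\le1,$$
because $1-(1-e^{-1})p\le e^{-p/2}$.

**(I3)** Let $p_i$ and $q_i$ be the successive conditional laws of a sequence under its true law $P$ and under another law $Q$, both positive. Except with probability $1/n$,
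$$\sum_i\mathrm{TV}(p_i,q_i)^2\le\ln(P/Q)+2\ln n.$$
Indeed, $\sum_x\sqrt{p_i(x)q_i(x)}\le\exp(-\mathrm{TV}(p_i,q_i)^2/2)$, so $\sqrt{Q/P}\exp\big(\frac12\sum_i\mathrm{TV}(p_i,q_i)^2\big)$ has mean at most one.

### B. The Total Waste

**Lemma 3.** *On success, $\sum_j(v_j^++\varphi_j^+)\le4\Delta$ and $w\le3\Delta$.*

*Proof.* The variable $\log(2^NAB)$ is a sum of $N$ independent bounded terms of mean $C$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\log(2^NAB)\le n+2\Delta. \tag{2}$$

As in the meta-converse of [4], consider the auxiliary law in which $A$ is replaced by $\prod_jP(\alpha_j|Y,H_{j-1})$. Under this law $X$ is independent of $(Y,Z)$, so Bob is correct with probability at most $2^{-n/2}$. Therefore, on success,
$$\prod_jP(\alpha_j|Y,H_{j-1})\le n2^{-n/2}A. \tag{3}$$

For the other direction, taking conditional expectations window by window gives
$$\prod_jP(\beta_j|X,Y,H_{j-1})\gtrsim\prod_jP(\beta_j|X,\tau,\beta_{<j})=2^{n/2}P(\beta|X)P(\tau|X,\beta).$$
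Here $P(\beta|X)\gtrsim2^{-|\beta|}$. Also $P(\tau|X,\beta)\ge1/n$ on success, since Alice's output is a function of $(X,\beta)$. Together with (2) and (3), this yields $\sum_j(v_j+\varphi_j)\le2\Delta+4\log n$. The first claim follows by (I1).

Given $Z$, the two parties' outputs are independent. Let $a_t$ and $b_t$ be the conditional probabilities that they equal $t$. The conditional probability of succeeding with $P(\tau|Z)<1/n$ is at most
$$\sum_t\min(1/n,a_tb_t)\le n^{-1/2}\sum_t\sqrt{a_tb_t}\le n^{-1/2}.$$
Since $P(Z)\gtrsim2^{-N}$, on success we have $P(Z|\tau)=2^nP(Z)P(\tau|Z)\ge2^{n-N}/n^2$. The second claim now follows from (2), because $w=\log\big(AB/P(Z|\tau)\big)$. ∎

### C. Bob Must React

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, on success, $\sum_j\rho_j^+\ge c_1n$.*

*Proof.* For a law $q$ on transmission functions, define
$$\operatorname{conf}(q,s)=\max_{b\in\{0,1\}}q(\psi(s)=b),\qquad \operatorname{conf}(q)=\max_s\operatorname{conf}(q,s),$$
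and let $\operatorname{ptr}(q)$ be the first maximizing state.

Let $q_i^j$ be the law of $\psi_i$ given $H_j$ and $\psi_1,\dots,\psi_{i-1}$. As $X$ and $Y$ are independent given $H_j$, this law depends only on $H_j$ and the earlier functions of the same party. In particular, it does not depend on $\psi_{i-1}$.

Let $T_i$ be the first $j$ with $\operatorname{conf}(q_i^j)>0.7$. Note that $\operatorname{conf}(q_i^0)=1/2$. We call level $i$

- *unstarted* if there is no such $j$, in which case $T_i=\infty$;
- *misdirected in window $j$* if $T_i=j$ and $\operatorname{conf}(q_i^j,s)>0.7$ for some $s\ne s_{i-1}$;
- *early in window $j$* if $i\ge2$, $T_i=j$ and $\operatorname{conf}(q_{i-1}^j)<0.9$.

Let $D_j$ and $E_j$ count the misdirected and the early levels of window $j$.

*Step 1: few levels are unstarted.* Fix $Z$ and a word $t$, and expose the functions in order. Whether $i$ is unstarted is known before $\psi_i$ is exposed. If it is, then $\tau_i=t_i$ has conditional probability at most $0.7$. So the probability that $\tau=t$ and at least $4\log n$ levels are unstarted is at most $0.7^{4\log n}\le n^{-2}$.

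At most $n$ words have $P(t|Z)\ge1/n$, and the proof of Lemma 3 shows that on success $\tau$ is one of them. Hence on success fewer than $4\log n$ levels are unstarted.

*Step 2: few levels are misdirected.* At each misdirected level, we bet on the first unused entry whose confidence under $q_i^{T_i}$ exceeds $0.7$. Set $g_i=1.2$ if this entry takes its more likely value, and $g_i=0.8$ otherwise. At all other levels set $g_i=1$.

The bet at level $i$ is determined by $Z$ and the earlier functions, and it is fair when the unused entries are uniform. Thus, for fixed $(\tau,Z)$, the expression $P(X,Y|\tau)\prod_ig_i$ is a probability law on $(X,Y)$. It follows that $\prod_ig_i\lesssim2^w$.

Now fix $j$, condition on $H_j$, and expose the functions in order. At a level misdirected in window $j$, the conditional mean of $1/g_i$ is at most $0.7/1.2+0.3/0.8=23/24$. Therefore (I1) applies to
$$\xi_j=\sum_{i:\,T_i=j}\log g_i-D_j\log\tfrac{24}{23}.$$
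Summing over $j$ and using Lemma 3, we obtain on success
$$\sum_jD_j\le\frac{w+\log n+\Delta}{\log(24/23)}\le70\Delta. \tag{4}$$

*Step 3: few levels are early.* Whether $i$ is early in window $j$, and the state $\operatorname{ptr}(q_i^j)$, are determined by $H_j$ and $\psi_1,\dots,\psi_{i-2}$. Since $\eta$ is sensitive, at most one value of $\tau_{i-1}$ leads to this state. So at an early level, $\operatorname{ptr}(q_i^j)\ne s_{i-1}$ with conditional probability at least $0.1$, and in that case the level is misdirected.

By (I2), $\mathbb E\exp(0.05E_j-D_j)\le1$. By (I1) and (4), $\sum_jE_j\le1420\Delta$ on success.

*Step 4: neighboring levels usually start together.* On success, at most $1500\Delta$ levels are unstarted or early. Every other level $i\ge2$ satisfies $T_{i-1}\le T_i\le J$. These other levels form at most $1500\Delta+1$ runs, and in each run the inequality $T_{i-1}\le T_i$ is strict at most $J-1$ times. Hence, with at most $(1500\Delta+1)J\le n/8+J$ exceptions, a level $i\ge2$ is not early and has $T_{i-1}=T_i<\infty$.

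Call an even level $i<n$ *regular* if neither $i$ nor $i+1$ is an exception. There are at least $n/4$ regular levels. Let $R_j$ count those with $T_i=j$. Each of them satisfies
$$\operatorname{conf}(q_i^j)\ge0.9,\qquad \operatorname{conf}(q_{i-1}^{j-1})\le0.7. \tag{5}$$

*Step 5: regular levels require a reaction.* Fix $j$ and write $H=H_{j-1}$. For even $i$, let $r_i$ be the law of $\psi_i$ given $H$, $\beta_j$ and Bob's earlier functions. Let $F_j$ be the number of even levels with $\mathrm{TV}(q_i^j,r_i)\ge0.1$.

Let $\bar A$ be the average of $A_j$ over $X\sim P(\cdot|H)$. For fixed $(H,\beta_j)$ it is a law on $\alpha_j$, and $P(\alpha_j,\beta_j|Y,H)=\bar AB_j$. Consequently,
$$\frac{P(Y|H_j)}{P(Y|H,\beta_j)}=\frac{P(\alpha_j|Y,H,\beta_j)}{P(\alpha_j|H,\beta_j)}=\frac{2^{\rho_j}\bar A}{P(\alpha_j|H,\beta_j)}\lesssim2^{\rho_j}.$$
By (I3), except with probability $2/n$,
$$F_j\le100(\rho_j^++3\ln n). \tag{6}$$

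Let $I$ be the set of even levels satisfying
$$T_i\ge j,\qquad \operatorname{conf}(r_i)\ge0.8,\qquad \operatorname{conf}(q_{i-1}^{j-1})\le0.7,$$
and let $I'\subseteq I$ consist of those with $\operatorname{ptr}(r_i)\ne s_{i-1}$.

Consider the auxiliary law in which $B_j$ is replaced by $P(\beta_j|Y,H)$. Its density with respect to the true law is $2^{-\rho_j}$. Under it, given $(Y,H,\beta_j)$, the law of $X$ is still $P(\cdot|H)$. Expose Alice's functions in order. Both $\operatorname{ptr}(r_i)$ and the membership of $i$ in $I$ are known before $\psi_{i-1}$ is exposed. By sensitivity, a member of $I$ then belongs to $I'$ with conditional probability at least $0.3$.

Applying (I2) and returning to the true law gives $\mathbb E\big[2^{-\rho_j}\exp(0.15|I|-|I'|)\big]\le1$. So, except with probability $1/n$,
$$0.15|I|\le|I'|+\rho_j^++\ln n. \tag{7}$$

Apart from the levels counted by $F_j$, every regular level with $T_i=j$ belongs to $I$ by (5), and every member of $I'$ is misdirected in window $j$. Thus $R_j\le|I|+F_j$ and $|I'|\le D_j+F_j$. With (6) and (7), this gives
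$$R_j\le K(\rho_j^++D_j+\log n)$$
for an absolute constant $K$, simultaneously for all $j$ except with probability $3J/n$. Summing over $j$ proves the lemma, since $\sum_jR_j\ge n/4$ while $\sum_j(D_j+\log n)=o(n)$. ∎

### D. The Cost of a Reaction

We use the following theorem of Chen [18, Theorem 1]. Let $Q$ be the output law of $a$ uses of the BSC, under an arbitrary law on input words, and let $f=2^aQ$. For $t>e^3$, the uniform measure of $\{f>t\}$ is at most
$$K_\varepsilon\frac{(\ln\ln t)^{3/2}}{t\sqrt{\ln t}},$$
where $K_\varepsilon$ depends only on $\varepsilon$. Multiplying by $2t$, we obtain
$$Q(t<f\le2t)=O\big((\log t)^{-1/3}\big), \tag{8}$$
uniformly in $a$ and in the input law.

**Lemma 5.** *Let $\lambda=0.1\log n$. Uniformly in $j$,*
$$\Pr\big(\rho_j\ge\sqrt n,\ v_j\le\lambda,\ \varphi_j\le\lambda\big)=o(1).$$

The idea is that a reply which says little about the noise is nearly independent of the noise. A sample of this reply is then a message that Bob decodes exactly, with almost no capacity to spare. Inequality (8) makes such an exact fit unlikely.

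*Proof.* Condition throughout on $(Y,H_{j-1})$; all bounds will be uniform in their values. Drop the index $j$, and let $a=|\alpha|$. Bob's transmitted word in the window is a function $x=x(\alpha)$, and
$$2^v=2^aP(\alpha),\qquad 2^\varphi=\frac{W(\beta|x)}{P(\beta|X)},\qquad 2^\rho=\frac{W(\beta|x)}{P(\beta)},\qquad P(\alpha|X,\beta)=2^\varphi A(\alpha|X,\beta).$$

Let $\mathcal G$ be the event in the lemma. Draw a conditionally independent copy $\alpha'$ of $\alpha$ given $(X,\beta)$, and define $x'$, $\varphi'$ and $\mathcal G'$ from it. By Jensen's inequality, $\Pr(\mathcal G\cap\mathcal G')\ge\Pr(\mathcal G)^2$.

*Step 1: the two replies are close.* Consider the law
$$P^*(X,\alpha,\beta,\alpha')=P(X)\,A(\alpha|X,\beta)\,W(\beta|x)\,A(\alpha'|X,\beta).$$
It describes the real system with a second listener, who hears Alice through an independent BSC. We have $P=2^{\varphi'}P^*$.

Under $P^*$, the bits of $x$ and $x'$ in a slot are determined before the noise of that slot is drawn. Writing $d$ for Hamming distance and $\zeta=2\sqrt{\varepsilon(1-\varepsilon)}<1$, we therefore have
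$$\mathbb E^*\left[\sqrt{W(\beta|x')/W(\beta|x)}\;\zeta^{-d(x,x')}\right]=1.$$
The square root equals $2^{(\varphi'-\varphi)/2}$, and on $\mathcal G\cap\mathcal G'$ we have $2^{\varphi'}\le2^\lambda2^{(\varphi'-\varphi)/2}$. Hence
$$\Pr\big(\mathcal G\cap\mathcal G',\ d(x,x')>d_0\big)\le2^\lambda\zeta^{d_0}=o(1)$$
for a suitable $d_0=O(\log n)$.

*Step 2: sampling the reply.* We use bit sampling, as in [23]. Let $\kappa=1/\log^2n$. Independently of everything else, select each of Bob's slots with probability $1-\varepsilon^\kappa$. Let $V$ and $U$ be the restrictions of $x$ and $x'$ to the selected slots. Given the selection they have the same law, which we denote by $p$.

Two words at distance $d$ have equal restrictions with probability $\varepsilon^{\kappa d}$. So $U=V$ with probability $1-o(1)$ when $d(x,x')\le d_0$.

Next, let $\pi$ be the law of $x$, and put $\Pi(\beta)=\sum_y\pi(y)W(\beta|y)$. Averaging over the selection only, and using Jensen's inequality and $W(\beta|y)\ge\varepsilon^{d(x,y)}W(\beta|x)$, we get
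$$\mathbb E\,p(V)=\sum_y\pi(y)\varepsilon^{\kappa d(x,y)}\le\Big(\sum_y\pi(y)\varepsilon^{d(x,y)}\Big)^\kappa\le\Big(\frac{\Pi(\beta)}{W(\beta|x)}\Big)^\kappa.$$
Since $\Pi(\beta)\lesssim P(\beta)$, on $\mathcal G$ this is at most $(n2^{-\sqrt n})^\kappa$, outside an event of probability $1/n$. Put $k=n^{0.4}$. By Markov's inequality, $\Pr(\mathcal G,\ p(V)>2^{-k})=o(1)$.

We may therefore fix a selection for which the event
$$\mathcal H=\mathcal G\cap\{U=V,\ p(U)\le2^{-k}\}$$
has probability at least $\Pr(\mathcal G)^2-o(1)$.

*Step 3: the fit cannot be exact.* Consider the law
$$Q(X,\beta,\alpha',\alpha)=P(X,\beta,\alpha')\,A(\alpha|X,\beta),$$
so that $P=2^\varphi Q$. Under $Q$, the variable $U$ still has law $p$, and $\alpha$ is a word determined by $(X,\beta)$ plus noise independent of $(X,\beta,\alpha')$. Thus (8) applies to each density $f_u=2^aQ(\cdot|U=u)$.

Write $Q(\alpha,U)=2^{-a}p(U)f_U(\alpha)$ for the marginal. On $\mathcal H$,
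$$Q(\alpha,U)\lesssim P(\alpha,U)\le P(\alpha)\le n2^{-a}.$$
On the other hand, $V$ is a function of $\alpha$, so only $2^a$ pairs $(\alpha,U)$ satisfy $U=V$. Those among them with $Q(\alpha,U)\le2^{-a}/n$ have total $Q$-probability at most $1/n$. As $P\le2^\lambda Q$ on $\mathcal H$, it follows that
$$\Pr(\mathcal H)\le\frac1n+2^\lambda\left[\frac1n+\max_{u:\,0<p(u)\le2^{-k}}Q\Big(\frac1{np(u)}<f_u(\alpha)\le\frac{n^2}{p(u)}\ \Big|\ U=u\Big)\right].$$
The range of $f_u$ is covered by $O(\log n)$ intervals $(t,2t]$ with $\log t\ge k-\log n$. By (8),
$$\Pr(\mathcal H)=O\big(n^{0.1-0.4/3}\log n\big)=o(1),$$
and therefore $\Pr(\mathcal G)=o(1)$. ∎

### E. Proof of Theorem 3

Since $P(\beta_j|Y,H_{j-1})\ge\varepsilon^{|\beta_j|}$, we always have $\rho_j\le\frac{3n}{CJ}\log\frac1\varepsilon$. The windows with $\rho_j<\sqrt n$ contribute at most $J\sqrt n=o(n)$ to the sum in Lemma 4. Hence, on success, at least $c_2J$ windows have $\rho_j\ge\sqrt n$, where $c_2>0$ depends only on $\varepsilon$.

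By Lemma 3, on success at most
$$4\Delta/\lambda=40c\sqrt{n/\log n}$$
windows have $v_j>\lambda$ or $\varphi_j>\lambda$. Since $J\sim\sqrt{n/\log n}\,/(12000c)$, this is less than $c_2J/2$ if $c$ is small enough in terms of $\varepsilon$.

Thus, on success, the event of Lemma 5 occurs in at least $c_2J/2$ windows. The expected number of such windows is $o(J)$, so by Markov's inequality the success probability is $o(1)$. ∎

Combining Theorems 1–3 with Example 1 gives the results announced in the introduction.

**Corollary 1.** *Fix a BSC with $0<\varepsilon<1/2$ and an error probability $0<\delta<1$, and consider the coding schemes of Section II.*

1. *For uniformly random Markovian protocols of any fixed order $k\ge1$, the shortest scheme with average error at most $\delta$ has length*
$$\frac nC+\Theta\big(\sqrt{n\log n}\big).$$
*With feedback, length $n/C+O(\sqrt n)$ suffices. The same holds for every fixed $\eta$ that is coinciding and sensitive.*
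2. *For the family of all two-state protocols, the least redundancy with maximal error at most $\delta$ is $\Omega(\sqrt{n\log n})$ and $O(\sqrt{n\log n\log\log n})$.*

## VIII. Concluding Remarks

A conversation with a single bit of memory has the same capacity as a pair of messages, but over the BSC it approaches that capacity more slowly. For random Markovian protocols we found the exact order of the redundancy, and showed that the extra factor $\sqrt{\log n}$ disappears with feedback. Unlike the failure result of [1], which concerns two particular methods, Theorem 3 applies to every scheme in the model.

We have not closed the gap of $\sqrt{\log\log n}$ for worst-case two-state protocols. In our scheme it comes entirely from deciding which party has the last reset in each block and roughly where it lies. The leading constant in Corollary 1 is also undetermined, and the results do not cover other channels or schemes with an adaptive length or order of speakers.

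## Appendix: Proof of Lemma 1

The slots alternate between the parties, and time $t$ counts the slots in one direction. It suffices to convey two fixed streams, extended by zeros, so that for some rate $C'$ the following hold at all times $t\le t_{\max}=\lceil(n'+L/2)/C'\rceil$:

- The first $t+1$ transmissions of each party use at most the first $C't+L/2$ bits of its stream.
- After $t$ outputs, each party has correctly decoded at least the first $C't-L/2$ bits of the other stream.

Indeed, apply such a scheme to the streams of the noiseless exchange. By induction on $t$, the lag ensures that every bit can be computed before it is needed. The simulation takes $2t_{\max}$ slots.

For each direction, let $\Gamma(t)$ be the sum of $\log\big(2W(\text{output}|\text{input})\big)$ over its first $t$ slots. This is a random walk determined by the noise alone. Its steps are bounded, are at most one, and have mean $C$.

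*Without feedback.* Divide the streams into packets of $p=\lfloor L/6\rfloor$ bits, and divide time into frames of $\ell=\lceil K_0\log n\rceil$ slots. Put $p'=p+K_1\log n$ and $C'=Cp/p'$. By Kolmogorov's inequality, $|\Gamma(t)-Ct|\le p$ for all $t\le t_{\max}$ in both directions, except with probability $O(n/p^2)=o(1)$.

For every direction, frame and packet value, the shared randomness provides an independent uniform word of length $\ell$. A party that has just decoded a packet sends an all-zero frame as an acknowledgment. In every other frame it sends the word of its current packet. It moves to its next packet upon receiving an acknowledgment. Acknowledgments are recognized by their Hamming weight, with error probability at most $n^{-2}$ per frame if $K_0$ is large.

At the end of each frame, the receiver computes the value of $\Gamma$ implied by each candidate for the current packet; all other channel inputs are already known to it. It accepts a candidate for packet $r$ when this value reaches $rp'$.

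Consider the ideal run, in which all frames are classified correctly and only true candidates are accepted. Its schedule depends only on the noise. On the event above, consecutive decoding times are between $p$ and $4p/C$ apart, for large $K_1$ and $n$. So at most $K_2=4/C+3$ frames between them fail to carry the packet being decoded.

The threshold for the preceding packet was exceeded by at most $\ell$. To be accepted, a false candidate must therefore collect a score of at least
$$p'-(K_2+1)\ell\ge p+3\log n$$
on the frames that do carry the packet, provided $K_1$ is large. Its words are independent and uniform, so $2^{\text{score}}$ is a martingale of mean one. By the maximal inequality and the union bound, some false candidate reaches this score with probability at most $n^{-3}$ per packet. Hence the real run equals the ideal run with probability $1-o(1)$.

If $r$ packets have been decoded by time $t$, then $rp'\le Ct+p$ and $(r+1)p'>C(t-\ell)-p$. So at least $C't-3p$ bits have been decoded, and the sender has used at most $C't+2p$ bits. Both requirements hold, and $2t_{\max}=2n'/C+O(L+(n/L)\log n)$.

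*With feedback.* Take $C'=C$. By Kolmogorov's inequality, for large $K$ we have $|\Gamma(t)-Ct|\le L/4$ throughout, in both directions, except with probability $\delta/2$.

Add a shared uniform pad to the stream, and read the result as the binary expansion of a uniform point $\theta\in[0,1]$. As in [13], the sender transmits whether $\theta$ exceeds its posterior median. The outputs are independent and uniform, and the posterior density at $\theta$ is $2^{\Gamma(t)}$. The posterior distribution function evaluated at $\theta$ is uniform. So, with probability $1-o(1)$, it stays at distance at least $n^{-2}$ from $1/2$ throughout.

Let $I_k$ be the dyadic interval of length $2^{-k}$ containing $\theta$, and let $t_k$ be the first time the median lies in its interior. Up to that time the density is constant on $I_k$, and $I_k$ has mass $2^{\Gamma(t)-k}$. At time $t_k$ this mass is at least $n^{-2}$, so $\Gamma(t_k)\ge k-2\log n$. For $k=\lfloor Ct+L/2\rfloor$ it follows that $t_k>t$, which gives the first requirement.

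For the second, fix $k$ and let $t^*=\lceil(k+L/4+1)/C\rceil$. Since a mass cannot exceed one, $t_k\le t^*$. Given $I_k$, the reciprocal of its mass is a martingale. Hence the probability that this mass reaches $n^{-2}$ by time $t^*$, and is below $n^{-5}$ at time $t^*$, is at most $n^{-3}$.

At time $t^*$, at most $n^5$ dyadic intervals of length $2^{-k}$ have mass at least $n^{-5}$. Follow the value $u$ of the posterior distribution function at one of their endpoints. In each slot, the mass on the side of the endpoint away from the median is multiplied by $2\varepsilon$ or $2-2\varepsilon$, with equal probabilities. So the mean of $\sqrt{\min(u,1-u)}$ is multiplied by at most
$$\big(\sqrt{2\varepsilon}+\sqrt{2-2\varepsilon}\big)/2<1.$$

After $O(\log n)$ further slots, except with probability $n^{-3}$, all these endpoints have $\min(u,1-u)\le n^{-9}$. Each of the intervals then has mass at most $2n^{-9}$ or at least $1-2n^{-9}$, and $I_k$ is one of the first kind with probability at most $2n^{-4}$. Thus the most likely interval at time $t^*+O(\log n)$ is $I_k$, apart from an additional error probability $O(n^{-3})$. A union bound over $k$ shows that at least $Ct-L/4-O(\log n)\ge Ct-L/2$ bits are decoded by time $t$. ∎
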